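# A Short Regret Analysis of Hybrid Linear Bandits with Biased Offline Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid LinUCB scores each action by the smaller of two upper confidence bounds. One uses only online data, and the other also uses a biased offline dataset with Gram matrix $V_0$. Its existing analysis follows the hybrid confidence widths through time and across eigen-directions. We show that it suffices to bound every hybrid width by one constant, known before the first round. The resulting proof consists of one lemma and four short steps, and it quotes no bandit or self-normalized concentration result. It gives the full regret bound, with $\lambda_{\min}(V_0)$ improved to $d\lambda_{\min}(V_0)$.

## 1 Introduction

Logged data can spare a linear bandit learner much of its exploration, but can mislead it if the reward parameter has changed. For multi-armed bandits, Cheung & Lyu (2024) handle this by taking the minimum of an online index and an index that also uses the logs. The paper *Regret Analysis of Hybrid Linear Bandits with Biased Offline Data*, called the *source paper* below, carries this design over to linear bandits. In dimension $d$, with horizon $T$, actions of norm at most $L$ and bias at most $V$, its main result (Theorem 1 there) is

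$$
\mathbb E[R_T]\le\tilde O\left(\min\left\{d\sqrt T,\ \big(\sqrt{\lambda_{\max}(V_0)}\,V+\sqrt d\big)\sqrt{\frac{dT^2L^2}{TL^2+\lambda_{\min}(V_0)}}\right\}\right). \tag{1}
$$

The denominator $TL^2+\lambda_{\min}(V_0)$ suggests that a proof must track how online and offline information combine. The source paper does so by diagonalizing a different matrix in every round. Related analyses use a log-determinant potential for the pooled Gram matrix (Vijayan et al., 2026; Chandak et al., 2026b; Han et al., 2026). This leads to a question:

*Does a proof of (1) need to track the pooled Gram matrix at all?*

It does not. The contributions of this paper are the following.

- **A simpler argument.** All spectral and potential analysis of the pooled matrix is replaced by one fact: its smallest eigenvalue is at least $\lambda_{\min}(V_0)$. The denominator in (1) then comes from comparing two numbers.
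- **A proof from first principles.** One lemma, for a fixed sample size, validates both confidence sets. It needs no separate offline noise term, stopping time or maximal inequality. The classical ingredients that remain are proved here and credited in Appendix A.
- **Full strength.** The algorithm, radii and assumptions are unchanged. The bound has explicit constants and improves on (1) by a factor of up to $\sqrt d$.

Sections 2 and 3 recall the model and the algorithm. Section 4 states the result and compares proofs, Section 5 outlines the argument, and Section 6 concludes. The complete proof is in Appendices B and C.

## 2 Problem Setup

**Notation.** The Euclidean norm is $\|a\|$, and $\|a\|_A^2=a^\top Aa$. The eigenvalues of a symmetric matrix $A$ are $\lambda_k(A)$. The symbol $\tilde O$ hides logarithms of $d,T,N,1/\delta$ and constants that depend only on $L,S,\lambda$.

**Online model and offline data.** The learner holds $N\ge0$ pairs $(b_s,y_s)$, where the $b_s$ are arbitrary fixed elements of an action set $\mathcal A\subseteq\mathbb R^d$. In rounds $t=1,\dots,T$ it plays $a_t\in\mathcal A$ and sees $x_t$. The responses are

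$$
y_s=\langle b_s,\theta^{\rm off}\rangle+\eta'_s,\qquad x_t=\langle a_t,\theta_*\rangle+\eta_t .
$$

Order the observations with the offline ones first. Each noise variable $\xi$ is 1-subgaussian given the earlier observations and the current action: the conditional mean of $e^{c\xi}$ is at most $e^{c^2/2}$ for all real $c$. This includes the independent noise of the source paper. Put $V_0=\sum_{s=1}^N b_sb_s^\top$, which may be singular.

**Regret.** Let $a^*$ maximize $\langle a,\theta_*\rangle$ over $\mathcal A$. Set $r_t=\langle a^*-a_t,\theta_*\rangle$ and $R_T=\sum_{t=1}^Tr_t$. The set $\mathcal A$ may be infinite. As in the source paper, the maxima that define $a^*$ and the algorithm are assumed to be attained.

**Bias and boundedness.** We assume $\|\theta_*-\theta^{\rm off}\|\le V$, $\|\theta_*\|\le S$, and $\|a\|\le L$ on $\mathcal A$. In particular, $0\le r_t\le2LS$.

## 3 Hybrid LinUCB Algorithm

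Fix $\lambda>0$ and $\delta\in(0,1)$, and write $\gamma_n=d\log\big(1+\frac{nL^2}{d\lambda}\big)$. The radii of the source paper are

$$
\sqrt{\beta_n}=\sqrt\lambda S+\sqrt{2\log(1/\delta)+\gamma_n},\qquad
\sqrt{\beta_{t,N}}=\sqrt{\lambda_{\max}(V_0)}\,V+\sqrt{\beta_t}+\sqrt{\beta_N}.
$$

**Algorithm 1 (Hybrid LinUCB, from the source paper).** In round $t$, form

$$
\begin{aligned}
V_t&=\lambda I+\sum_{s<t}a_sa_s^\top, & \hat\theta_t&=V_t^{-1}\sum_{s<t}a_sx_s,\\
V_{t,N}&=V_t+V_0, & \hat\theta_{t,N}&=V_{t,N}^{-1}\Big(\sum_{s\le N}b_sy_s+\sum_{s<t}a_sx_s\Big),
\end{aligned}
$$

and play a maximizer $a_t$ of

$$
U_t(a)=\min\Big\{\langle a,\hat\theta_t\rangle+\sqrt{\beta_t}\,\|a\|_{V_t^{-1}},\ \ \langle a,\hat\theta_{t,N}\rangle+\sqrt{\beta_{t,N}}\,\|a\|_{V_{t,N}^{-1}}\Big\}. \tag{2}
$$

Each estimator is a ridge regression on a single stream of observations, some of which may be shifted. One lemma therefore covers both.

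**Lemma 1.** *Fix $n\ge0$ and a filtration $(\mathcal F_i)$. For $1\le i\le n$, let $z_i\in\mathbb R^d$ be $\mathcal F_{i-1}$-measurable with $\|z_i\|\le L$. Let $\xi_i$ be $\mathcal F_i$-measurable and 1-subgaussian given $\mathcal F_{i-1}$, and let $\varepsilon_i$ be any real random variable. Put*

$$
W=\lambda I+\sum_iz_iz_i^\top,\qquad\hat\theta=W^{-1}\sum_iz_i\big(\langle z_i,\theta_*\rangle+\varepsilon_i+\xi_i\big).
$$

*Then, with probability at least $1-\delta$,*

$$
\|\hat\theta-\theta_*\|_W\le\sqrt{\beta_n}+\Big(\sum_i\varepsilon_i^2\Big)^{1/2}.
$$

## 4 Regret Analysis

**Theorem 1.** *For every $\lambda>0$ and $\delta\in(0,1)$, Algorithm 1 satisfies*

$$
\mathbb E[R_T]\le2\min\left\{\sqrt{(\beta_T+L^2S^2)\,T\gamma_T},\ \ TL\sqrt{\frac{\beta_{T,N}}{\lambda+\lambda_{\min}(V_0)}}\right\}+4LST\delta. \tag{3}
$$

*If $\delta\le(T+N)^{-1/2}$, then*

$$
\mathbb E[R_T]\le\tilde O\left(\min\left\{d\sqrt T,\ \big(\sqrt{\lambda_{\max}(V_0)}\,V+\sqrt d\big)\sqrt{\frac{dT^2L^2}{TL^2+d\,\lambda_{\min}(V_0)}}\right\}\right). \tag{4}
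$$

*In particular, (1) holds.*

The source paper leaves $\delta$ unspecified. Its revised version (Zhou et al., 2026) takes $\delta^{-1}=(1+2LS)(T+N+1)^2$ and uses $\delta/2$ in the radii. That choice meets our condition.

**Intuition of the regret.** When $\lambda_{\min}(V_0)\le TL^2$, the second entry of (1) is at least $d\sqrt{T/2}$, so (1) asserts only the online rate. When $\lambda_{\min}(V_0)>TL^2$, all $T$ online rounds together can at most double the information in any direction, so their effect on the hybrid widths can be ignored. In neither case does the interaction of the two Gram matrices matter.

**Comparison with the source paper.** The two proofs share the optimism step. They differ as follows.

| Task | Source paper | This paper |
|---|---|---|
| Hybrid widths | A matrix inversion identity; diagonalization of $V_t^{-1/2}V_0V_t^{-1/2}$ in each round; a Courant–Fischer lemma; a double sum over rounds and directions; the elliptical potential lemma; Cauchy–Schwarz | $V_{t,N}\succeq(\lambda+\lambda_{\min}(V_0))I$ |
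| Hybrid confidence set | Two noise terms, each bounded by a quoted time-uniform theorem | One noise term, bounded by a Gaussian integral and Markov's inequality |
| Online rate | Quoted | Proved in Step 3 |
| Failure of the confidence sets | Not included in the expectation | The last term of (3) |

**Comparison with warm-start analyses.** Another route applies the elliptical potential lemma to the pooled matrix and then estimates a determinant ratio through the offline spectrum. It goes back to Valko et al. (2014). It is used for unbiased data by Vijayan et al. (2026) and Chandak et al. (2026b), and for a layered algorithm with biased data by Han et al. (2026). To prove (1) that way, one needs the confidence sets and the online rate, as we do. One also needs the pooled potential and its spectral estimate, and our proof removes both.

**Comparison with Zhang et al. (2025).** Their argument is the closest in spirit. They intersect the online ellipsoid with a Euclidean ball and obtain

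$$
\tilde O\big(\min\{d\sqrt T,\ VT+T\sqrt{d/\lambda_{\min}(V_0)}\}\big).
$$

This rate is at least as good as (4), but it concerns a different algorithm. The idea of pairing the online bound with a uniform per-round bound is present in their work. What we add is that the ellipsoid of Algorithm 1 already supplies such a bound, and that this implies the whole interpolating expression in (1).

**Comparison with Zhou et al. (2026).** The revised version keeps the eigen-direction framework (see its Sections 1 and 3) and adds a third entry to the minimum in (1). That entry depends on the whole spectrum, and for it we do use the pooled potential. Appendix D derives it by repeating Step 3.

**Corollary 1.** *Let $m_k=\min\{1,\log(1+TL^2/\lambda_k(V_0))\}$, with $m_k=1$ when $\lambda_k(V_0)=0$. If $\delta\le(T+N)^{-1/2}$, then*

$$
\mathbb E[R_T]\le\tilde O\Big(\big(\sqrt{\lambda_{\max}(V_0)}\,V+\sqrt d\big)\sqrt{T\textstyle\sum_{k=1}^d m_k}\Big).
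$$

*Remark 1.* Theorem 1 shows that the lower bound printed as Theorem 2 of the source paper cannot hold as stated. Take $L=S=\lambda=1$, $V=0$, $T=d^2$ and $\mathcal A=\{\pm d^{-1/2}\}^d$, with $d$ a power of two. Let the offline actions be the rows of a normalized Hadamard matrix, each repeated $T$ times, so that $V_0=TI$. The printed lower bound is of order $d^2$, whereas (3) with $\delta=1/(T+N)$ is $O(d^{3/2}\sqrt{\log d})$. The discrepancy arises in the divergence computation of its Appendix D, where $\lambda_i(V_0)+T/d$ is treated as $(\lambda_i(V_0)+T)/d$. We make no claim about the lower bound in the revised version.

## 5 Proof Sketch of Theorem 1

**Step 1: Optimism.** By Lemma 1, except with probability $2\delta$, the regret of a given round is at most twice the smaller of the two bonuses.

**Step 2: The hybrid bound.** The hybrid bonus never exceeds $L\sqrt{\beta_{T,N}/(\lambda+\lambda_{\min}(V_0))}$. Multiply by $T$.

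**Step 3: The online bound.** The online bonus bounds the squared regret by a multiple of the increment of $\log\det V_t$, and these increments telescope.

**Step 4: Final bound.** Use Step 3 if $d\lambda_{\min}(V_0)\le TL^2$, and Step 2 otherwise.

## 6 Conclusion

The main regret bound for Hybrid LinUCB is the minimum of the ordinary LinUCB bound and $T$ times a fixed confidence width. Seen this way, it has a short proof with no spectral decomposition, and it improves by a factor of up to $\sqrt d$.

**Future work.** With abundant offline data, the bias contributes $VT\sqrt{\lambda_{\max}(V_0)/\lambda_{\min}(V_0)}$ to (4). We have not determined whether Algorithm 1 must pay this condition-number factor.

## A Related Work

**Online linear bandits.** The individual tools below are classical. The Gaussian average in Lemma 1 is the method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011), used here at a single time. The treatment of the shifts $\varepsilon_i$ is familiar from misspecified least squares, for example in Zanette et al. (2020). Step 3 is the elliptical potential argument (Dani et al., 2008; Abbasi-Yadkori et al., 2011; Lattimore & Szepesvári, 2020, Chapter 19).

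**Hybrid bandits.** The optimism argument for a minimum of two indices follows Cheung & Lyu (2024) and the source paper. Step 2 has precedents in Zhang et al. (2025) and in the effective dimension of Vijayan et al. (2026), one of whose terms uses only offline widths. For unbiased data, Chandak et al. (2026a) also compete with an offline reference, and Chandak et al. (2026b) obtain sharper rates under partial coverage by elimination. Han et al. (2026) allow direction-dependent bias bounds.

## B Proof of Lemma 1

Put $G=\sum_iz_iz_i^\top$ and $M=\sum_i\xi_iz_i$. Since $\operatorname{tr}W\le d\lambda+nL^2$, the AM–GM inequality gives

$$
\log\frac{\det W}{\lambda^d}\le d\log\frac{\operatorname{tr}W}{d\lambda}\le\gamma_n. \tag{5}
$$

For fixed $u\in\mathbb R^d$, each factor $\exp(\xi_i\langle u,z_i\rangle-\frac12\langle u,z_i\rangle^2)$ has mean at most 1 given $\mathcal F_{i-1}$. Their product $\exp(\langle u,M\rangle-\frac12\|u\|_G^2)$ therefore has mean at most 1. Averaging it over $u\sim\mathcal N(0,\lambda^{-1}I)$ and completing the square gives

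$$
Z:=\Big(\frac{\lambda}{2\pi}\Big)^{d/2}\int_{\mathbb R^d}e^{\langle u,M\rangle-\frac12\|u\|_W^2}\,du=\Big(\frac{\lambda^d}{\det W}\Big)^{1/2}e^{\frac12\|M\|_{W^{-1}}^2}.
$$

By Tonelli's theorem $\mathbb EZ\le1$. By Markov's inequality, $Z\le1/\delta$ with probability at least $1-\delta$. On that event, (5) yields

$$
\|M\|_{W^{-1}}^2\le2\log(1/\delta)+\gamma_n. \tag{6}
$$

The error $h=\hat\theta-\theta_*$ satisfies $Wh=M-\lambda\theta_*+\sum_i\varepsilon_iz_i$. Take the inner product with $h$. Since $\|h\|_W^2=\lambda\|h\|^2+\sum_i\langle h,z_i\rangle^2$, applying Cauchy–Schwarz to each of the three terms gives

$$
\|h\|_W^2\le\|h\|_W\Big(\|M\|_{W^{-1}}+\sqrt\lambda S+\big(\textstyle\sum_i\varepsilon_i^2\big)^{1/2}\Big).
$$

Together with (6), this proves the lemma. ∎

## C Proof of Theorem 1

Write $\mu=\lambda_{\min}(V_0)$. Both radii are nondecreasing in $t$.

**Step 1: Optimism.** Fix $t$, and let $E_t$ be the event

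$$
\|\hat\theta_t-\theta_*\|_{V_t}\le\sqrt{\beta_t}\quad\text{and}\quad\|\hat\theta_{t,N}-\theta_*\|_{V_{t,N}}\le\sqrt{\beta_{t,N}}.
$$

We apply Lemma 1 twice. In both cases $\mathcal F_{i-1}$ is generated by the current action and all earlier observations, including offline ones.

- For the first inequality, use the $t-1$ online observations with zero shifts.
- For the second, use the $N$ offline observations followed by the $t-1$ online ones. The offline shifts are $\langle b_s,\theta^{\rm off}-\theta_*\rangle$ and the online shifts are zero, so $\sum_i\varepsilon_i^2=\|\theta^{\rm off}-\theta_*\|_{V_0}^2\le\lambda_{\max}(V_0)V^2$. Also $\sqrt{\beta_{N+t-1}}\le\sqrt{\beta_N}+\sqrt{\beta_t}$, because $\log(1+x)$ and $\sqrt x$ are increasing and subadditive.

Thus $\Pr(E_t^c)\le2\delta$. On $E_t$, Cauchy–Schwarz places each of the two indices in (2) between $\langle a,\theta_*\rangle$ and $\langle a,\theta_*\rangle$ plus twice its bonus. In particular, $\langle a^*,\theta_*\rangle\le U_t(a^*)\le U_t(a_t)$. Hence $g_t:=r_t\mathbf 1_{E_t}$ satisfies, on every sample path,

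$$
0\le g_t\le2\min\Big\{\sqrt{\beta_T}\,\|a_t\|_{V_t^{-1}},\ \sqrt{\beta_{T,N}}\,\|a_t\|_{V_{t,N}^{-1}},\ LS\Big\}. \tag{7}
$$

Since $r_t\le2LS$ also on $E_t^c$,

$$
\mathbb E[R_T]\le\mathbb E\sum_{t=1}^Tg_t+4LST\delta. \tag{8}
$$

**Step 2: The hybrid bound.** Since $V_{t,N}\succeq(\lambda+\mu)I$ and $\|a_t\|\le L$, the second entry of (7) gives

$$
\sum_{t=1}^Tg_t\le2TL\sqrt{\frac{\beta_{T,N}}{\lambda+\mu}}.
$$

**Step 3: The online bound.** Put $w_t=\|a_t\|_{V_t^{-1}}$ and $K=4(\beta_T+L^2S^2)$. The first and third entries of (7) give $g_t^2+g_t^2w_t^2\le Kw_t^2$. The rank-one update $V_{t+1}=V_t+a_ta_t^\top$ multiplies the determinant by $1+w_t^2$. Therefore

$$
g_t^2\le K\frac{w_t^2}{1+w_t^2}\le K\log(1+w_t^2)=K\log\frac{\det V_{t+1}}{\det V_t}.
$$

Summing over $t$ and using (5) gives $\sum_tg_t^2\le K\gamma_T$. By Cauchy–Schwarz, $\sum_tg_t\le\sqrt{KT\gamma_T}$. With Step 2 and (8), this proves (3).

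**Step 4: Final bound.** Put $B=\sqrt{\lambda_{\max}(V_0)}\,V+\sqrt d$, and let

$$
\alpha=B\sqrt{\frac{dT^2L^2}{TL^2+d\mu}}
$$

be the second entry of (4). The quantities $\gamma_T,\beta_T,\beta_N$ are $\tilde O(d)$. So the two entries of the minimum in (3) are $\tilde O(d\sqrt T)$ and, when $\mu>0$, $\tilde O(BTL/\sqrt\mu)$.

- If $d\mu\le TL^2$, then $d\sqrt T\le\sqrt2\,\alpha$, because $B\ge\sqrt d$.
- If $d\mu>TL^2$, then $BTL/\sqrt\mu\le\sqrt2\,\alpha$.

The minimum in (3) is therefore $\tilde O(\min\{d\sqrt T,\alpha\})$. Finally, $d\mu\le\operatorname{tr}V_0\le NL^2$, so the condition on $\delta$ gives

$$
T\delta\le\frac{T}{\sqrt{T+N}}\le\min\{d\sqrt T,\alpha\}.
$$

This proves (4). Since $d\mu\ge\mu$, (1) follows. ∎

## D Proof of Corollary 1

This appendix is not needed for Theorem 1. Repeat Step 3 with $V_{t,N}$ and $\beta_{T,N}$ in place of $V_t$ and $\beta_T$, using the second and third entries of (7). With $K'=4(\beta_{T,N}+L^2S^2)=\tilde O(B^2)$, we obtain

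$$
\sum_{t=1}^Tg_t^2\le K'\log\frac{\det V_{T+1,N}}{\det V_{1,N}}\le K'\sum_{k=1}^d\log\Big(1+\frac{TL^2}{\lambda+\lambda_k(V_0)}\Big).
$$

The second inequality uses $V_{T+1,N}\preceq V_{1,N}+TL^2I$. The $k$-th summand is at most $m_k\max\{1,\log(1+TL^2/\lambda)\}$, so Cauchy–Schwarz gives $\sum_tg_t\le\tilde O\big(B\sqrt{T\sum_km_k}\big)$.

For the last term of (8), the inequalities $\log(1+x)\ge x/(1+x)$ and $\lambda_k(V_0)\le NL^2$ give $m_k\ge T/(T+N)$. Hence $T\delta\le B\sqrt{T\sum_km_k}$, which completes the proof. ∎
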